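# Feedback Min–Max Model Predictive Control Can Be Arbitrarily Suboptimal at Every Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note shows that feedback min–max model predictive control need not approach the optimal worst-case average cost as the horizon grows. For any prescribed factor, a stable fourth-order linear plant is constructed on which the exact controller is worse than the zero input by that factor, at every horizon. The plant has an additive box disturbance, infinity-norm costs and a Lyapunov terminal cost, and the failure persists on an open set of data. A remedy is then given: quadratically decreasing stage weights on the same scenario tree. For stabilizable plants with additive uncertainty, either unconstrained or with compact and strictly feasible constraints, the excess cost at horizon $N$ becomes $O(1/N)$. For general polytopic uncertainty and compact constraints, convergence holds in the worst case over initial states. The constrained results assume a robust control invariant polytope.**

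***Index Terms*—Average cost, dynamic programming, predictive control for linear systems, uncertain systems.**

## I. INTRODUCTION

Feedback min–max model predictive control (MPC) optimizes a sequence of control laws against the worst uncertainty over $N$ steps, applies the first input, and repeats [2], [3]. It is the reference against which cheaper robust schemes are judged, and much work has gone into reaching larger values of $N$. Examples are explicit solutions [4], a single linear program [5], the nested decomposition of Muñoz de la Peña, Alamo, Bemporad and Camacho [1], and dual dynamic programming [6]. The cost of the algorithm in [1] is exponential in $N$. It is therefore important to know whether a long horizon brings the closed loop near the best achievable worst-case performance.

For regulation without uncertainty it does, under standard controllability conditions [7]. With persistent uncertainty, the available results give practical stability [8] or bound the average cost by that of an auxiliary design [9], [10]. Convergence to the optimum is known for Markov games under an ergodicity condition [11]. Periodicity can prevent convergence in finite Markov decision processes [12] and in nonlinear economic MPC [13]. Those examples do not settle the regulation of a linear plant with a convex, positive definite cost. To the author's knowledge, this case has remained open.

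This note makes two contributions. The first is a negative answer (Theorem 1). The loss can be an arbitrarily large factor, simultaneously for all horizons, in fixed dimension and on an open set of data. A positive gap also occurs when the terminal weight equals the stage weight, which is the choice made in the example of [1].

The second contribution is a modification that restores convergence without enlarging the optimization problem (Theorems 2 and 3). Decreasing stage weights were proposed in [14] for deterministic systems with an optimal periodic orbit and a dissipativity property. The weights used here turn the dynamic programming recursion into Halpern's iteration [15], with the coefficients of [16]. That iteration was applied to finite average-reward Markov decision processes in [17]. The analysis below combines it with a relative estimate in the spirit of [7]. It covers min–max problems with unbounded costs and assumes nothing about the form of the optimal regime.

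## II. PROBLEM FORMULATION

The plant is
$$x^+=A(w)x+B(w)u+D(w),\qquad w\in W, \tag{1}$$
where $W$ is a polytope and the matrices are affine in $w$. The uncertainty is called *additive* if $x^+=Ax+Bu+Dw$.

The pair $(x,u)$ must lie in a polyhedron $Z$, whose projection on the state space is $X$. An input is *admissible* at $x$ if $(x,u)\in Z$ and $x^+\in X$ for all $w$. Every $x\in X$ is assumed to have an admissible input, i.e., $X$ is robust control invariant. In the unconstrained case $Z$ is the whole space.

The stage cost is $\ell(x,u)=\|Qx\|_\infty+\|Ru\|_\infty$ and the terminal cost is $\|Px\|_\infty$, with $Q,R,P$ of full column rank. Define
$$TV(x)=\inf_{u\text{ admissible}}\Big\{\ell(x,u)+\sup_{w\in W}V(x^+)\Big\}. \tag{2}$$
The operator $T$ is monotone, commutes with the addition of constants, and preserves convexity.

Let $V_0(x)=\|Px\|_\infty$ and $V_k=TV_{k-1}$. Feedback min–max MPC with horizon $N$ applies, at every sampling time, a minimizer in $TV_{N-1}(x)$. By convexity only the vertices of $W$ matter, which gives the scenario tree of [1].

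A *policy* $\pi$ selects an admissible $u(t)$ from the initial state and the past uncertainty. Its worst-case average cost is
$$J_\pi(x)=\limsup_{M\to\infty}\frac1M\sup_{w(\cdot)}\sum_{t=0}^{M-1}\ell(x(t),u(t)). \tag{3}$$
Write $J^*(x)=\inf_\pi J_\pi(x)$, and let $J_N(x)$ be the cost of the MPC law.

For a stable unconstrained plant with additive uncertainty, the usual design condition, with terminal law $u=0$, is
$$\|PAx\|_\infty+\|Qx\|_\infty\le\|Px\|_\infty\quad\text{for all }x. \tag{4}$$
It implies $V_N\le V_{N-1}+\max_w\|PDw\|_\infty$, and hence $J_N\le\max_w\|PDw\|_\infty$. This bound does not improve with $N$. The question is whether $J_N\to J^*$ nevertheless.

## III. FAILURE AT EVERY HORIZON

Fix $\tau\ge64$ and put $\delta=1/\tau$ and $\rho=1-\delta$. Consider the unconstrained plant with state $x=(a,b,d,y)$, a scalar input, and $w\in[-1,1]^2$:
$$a^+=\rho a+\delta w_1,\qquad b^+=-\rho b+\delta w_2,\qquad d^+=w_2,\qquad y^+=-\rho y+u. \tag{5}$$
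The norm
$$\|x\|=48|a|+16|b+2d|+3|a+2d|+|y-d|+39|d| \tag{6}$$
equals $\|Qx\|_\infty$ for the 16-row matrix $Q$ that lists the sign choices of the last four terms. Take $R=\tau/2$ and $P=\tau Q$. The triangle inequality gives
$$\|Ax\|=\rho(51|a|+16|b|+|y|)\le\rho\|x\|,$$
so (4) holds.

**Theorem 1:** Let $\tau\ge64$ and $x^\circ=(1,0,0,0)$. There is a neighborhood of the data $(A,B,D,Q,R,P)$ above, independent of $N$, on which the following statements hold.

a) The input $u\equiv0$ has worst-case average cost at most $146$ from $x^\circ$. In particular, $J^*(x^\circ)\le146$.

b) For every $N\ge1$, the MPC input is unique along the closed-loop trajectory from $x^\circ$ under the constant disturbance $w\equiv(1,1)$. The stage cost on this trajectory is at least $\tau$ at all times $t\ge1$. In particular, $J_N(x^\circ)\ge\tau$.

The mechanism is as follows. The predicted worst-case $w_2$ alternates in sign. Changing its phase is expensive for the adversary, so the end of the horizon determines the phase, however distant that end is. The controller plans one large input to align $y$ with the oscillation, followed by small inputs. One sampling time later the horizon has moved, the predicted phase is reversed, and the large input is needed again.

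The proof identifies the exact min–max solution on four regions of the state space. Let
$$K=\{x:\ |a|,|b|\le5/4,\ |d|\le2,\ |y|\le1+\delta\}.$$
For $x\in K$ with $|d|=1$,
$$\|x\|=77+48|a|+d(16b+3a)+|y-d|. \tag{7}$$

Take signs $s,\sigma\in\{-1,1\}$ and $x\in K$ with $sa\ge3/4$. The *locked play* of length $k\ge1$ from $x$ uses the disturbance $w(t)=(s,\sigma(-1)^{t+1})$ and the inputs that give
$$y(t)=d(t)=\sigma(-1)^t,\qquad t=1,\dots,k.$$
Its first input is
$$u=\rho y-\sigma, \tag{8}$$
of magnitude $1-\rho\sigma y\ge\delta^2$. All later inputs have magnitude $\delta$. With $\alpha=sa$ and $\beta=\sigma b$, the play satisfies
$$sa(t)=\alpha_t:=1-\rho^t(1-\alpha),\qquad d(t)b(t)=\beta_t:=1-\rho^t(1-\beta).$$

Let $m_t=1$ for $t<k$ and $m_k=\tau$, so that $\sum_{t=1}^km_t\rho^t=\rho\tau$. By (7), the cost of the locked play, excluding the initial term $\|x\|$, is
$$f_k(x)=C_k+48\rho\tau|a|+\sigma S_k(x)-\tfrac12\rho\tau\sigma y. \tag{9}$$
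Here $C_k$ does not depend on $x$, $s$ or $\sigma$, and
$$S_k(x)=16\rho\tau b+3\,\mathrm{sgn}(a)\,G_k(|a|),\qquad G_k(\alpha)=\sum_{t=1}^km_t(-1)^t\alpha_t .$$
The affine function $G_k$ satisfies
$$(-1)^kG_k(1)\in\{\tau-1,\tau\},\qquad |G_k'|\le\rho\tau,\qquad |G_k|\le\tfrac54\tau\ \text{ on }[\tfrac34,\tfrac54]. \tag{10}$$

Define the four disjoint polytopes
$$\Omega_k^{s,\sigma}=\{x\in K:\ sa\ge3/4,\ \sigma S_k(x)\ge2\tau\},$$
and regard $f_k$ as a function on their union. By (10) they contain all vertices of $K$, so their convex hull is $K$. Let $U_k$ be the largest convex function on $K$ that does not exceed $f_k$ on these polytopes.

**Lemma 1:** Against the locked disturbance, the locked inputs are the unique minimizer of the $k$-step cost.

*Proof:* The variables $e_t=\sigma(-1)^t(y(t)-d(t))$, $t=1,\dots,k$, parametrize the input sequences affinely and bijectively. Near $e=0$ no input changes sign. With $e_0=0$, the cost then exceeds that of the locked play by
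$$\sum_{t=1}^k\Big(m_t|e_t|+\frac\tau2(e_t-\rho e_{t-1})\Big)=\sum_{t=1}^km_t\Big(|e_t|+\frac{e_t}2\Big). \tag{11}$$
Thus $e=0$ is a strict local minimizer of a convex function. ∎

**Lemma 2:** Let $x\in\Omega_k^{s,\sigma}$ and apply (8). Let $x^+$ be the successor for $w=(s,-\sigma)$, and let $z$ be the successor for any other vertex of $W$.

a) All four successors lie in $K$, at distance at least $\delta/4$ from its boundary. If $k\ge2$, then $sa^+\ge3/4+\delta/4$ and $-\sigma S_{k-1}(x^+)\ge2\tau+1$. In particular, $x^+\in\Omega_{k-1}^{s,-\sigma}$.

b) If $k=1$, then $\tau\|z\|\le\tau\|x^+\|-2$. If $k\ge2$, then
$$\|z\|+U_{k-1}(z)\le\|x^+\|+f_{k-1}(x^+)-2. \tag{12}$$

*Proof:* a) The bounds on the coordinates follow from (5). Since $G_k(\alpha)=-\alpha_1-G_{k-1}(\alpha_1)$,
$$-\sigma S_{k-1}(x^+)=\sigma S_k(x)+16\rho(1-\beta)+3s\sigma\alpha_1. \tag{13}$$
If $\beta\le1/2$, this is at least $2\tau+8\rho-15/4$. If $\beta>1/2$, then $\beta_1>1/2$, and (10) gives the lower bound $8\rho\tau-15\tau/4$. Both numbers exceed $2\tau+1$.

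b) Reversing only $w_2$ changes the norm of the successor by
$$\|z\|-\|x^+\|=-32\rho\beta+6s\sigma\alpha_1+2. \tag{14}$$
For either value of $w_2$, changing $w_1$ from $s$ to $-s$ lowers the norm by at least $90\delta$. When $k=1$, $\tau$ times (14) equals $2\tau-2\sigma S_1(x)\le-2\tau$. This proves the case $k=1$.

Let $k\ge2$. On the part of $K$ where $|a|\ge3/4$, we have $U_{k-1}\le\bar U$, where
$$\bar U(x)=C_{k-1}+48\rho\tau|a|+\Phi(S_{k-1}(x),y),$$
$$\Phi(S,y)=\max\{|S|,2\tau\}-\tfrac12\rho\tau y\,\mathrm{sat}\big(S/(2\tau)\big),$$
and sat denotes saturation at $\pm1$. Indeed, $\bar U=f_{k-1}$ where $|S_{k-1}|\ge2\tau$. Elsewhere, $\bar U$ interpolates $f_{k-1}$ linearly in $b$ between the two points with $S_{k-1}=\pm2\tau$, and these points lie in $K$ by (10). Note that $\Phi$ is 1-Lipschitz in $S$ and that $\bar U(x^+)=f_{k-1}(x^+)$.

*Reversal of $w_2$ only.* The quantity $-\sigma S_{k-1}$ drops by $32\rho$. Let $\nu\ge0$ be the amount by which it falls below $2\tau$. Both successors have $y=-\sigma$, so
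$$\bar U(z)-\bar U(x^+)=-32\rho+(1+\rho/4)\nu .$$
From $\sigma S_k(x)\ge2\tau$ and (10) we get $\rho\beta\ge-7/64$, and hence $\rho(1+\beta)\ge7/8$. By (13),
$$\nu\le16\rho(1+\beta)-3s\sigma\alpha_1,$$
the right side being positive. Adding (14) shows that $\|\cdot\|+\bar U$ changes by at most
$$-12\rho(1+\beta)+\tfrac94s\sigma\alpha_1+2<-5. \tag{15}$$

*Reversal of $w_1$.* Fix either value of $w_2$. Let $z_+$ and $z_-$ be the successors for $w_1=s$ and $w_1=-s$. They differ only in $sa$, which equals $\alpha_1$ and $\alpha_1-2\delta$, respectively. Let $\hat z$ be the corresponding point with $sa=\hat\alpha:=\max\{\alpha_1-2\delta,3/4\}$. Since $\alpha_1-\hat\alpha\ge\delta/4$, (10) gives
$$\bar U(\hat z)-\bar U(z_+)\le-45\rho\tau(\alpha_1-\hat\alpha)\le-45\rho/4 .$$

Let $\check z$ be $\hat z$ with the sign of $a$ reversed. Since $\alpha_1-2\delta\ge3/4-7\delta/4$, we can write $z_-=(1-\theta)\hat z+\theta\check z$ with $0\le\theta\le7\delta/6$. Moreover, $\bar U(\check z)-\bar U(\hat z)\le6|G_{k-1}(\hat\alpha)|\le15\tau/2$. Convexity of $U_{k-1}$ now yields
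$$U_{k-1}(z_-)\le\bar U(z_+)-45\rho/4+35/4\le\bar U(z_+)-2 .$$
Together with $\|z_-\|\le\|z_+\|$ and (15), this proves (12) for all three vertices. ∎

*Proof of Theorem 1:* We treat the data (5), (6) first and then perturb them.

*Step 1: The MPC input.* Let $\|x\|+g_k(x)$ be the $k$-step min–max value with the additional constraint that the state remain in $K$. The function $g_k$ is convex, and $V_k\le\|\cdot\|+g_k$.

We claim that $g_k\le f_k$ on each $\Omega_k^{s,\sigma}$, and hence that $g_k\le U_k$ on $K$. For $k=1$, apply (8) and Lemma 2. For $k\ge2$, the same input, Lemma 2 and the induction hypothesis give
$$g_k(x)\le\tfrac\tau2|u|+\|x^+\|+f_{k-1}(x^+)=f_k(x).$$

Thus $V_N(x)\le\|x\|+f_N(x)$ on $\Omega_N^{s,\sigma}$. By Lemma 1, any first input other than (8) costs strictly more than this against the locked disturbance, whatever inputs follow. Therefore (8) is the unique MPC input on $\Omega_N^{s,\sigma}$.

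*Step 2: The closed loop.* Put $\sigma=(-1)^N$. From $x^\circ$ with $w\equiv(1,1)$, we have $a(t)=1$ and $0\le b(t)\le\delta$. By (10),
$$\sigma S_N(x(t))\ge3(\tau-1)-16\ge2\tau+45 .$$
By induction, $x(t)\in\Omega_N^{1,\sigma}$ for all $t$, and for $t\ge1$
$$y(t)=-\sigma,\qquad u(t)=-\sigma(1+\rho),\qquad \ell(x(t),u(t))\ge48+\tfrac\tau2(1+\rho)>\tau+47 .$$
With $u\equiv0$ and any disturbance, $|a|,|b|,|d|\le1$ and $y=0$, so $\ell\le145$.

*Step 3: Perturbed data.* Keep $\tau$, $W$, $K$ and the sets $\Omega_k^{s,\sigma}$ fixed. Here $o(1)$ denotes a quantity that tends to zero with the perturbation, uniformly in the horizon, the time and the state in $K$.

Near a locked successor, all terms of (6) except $|y-d|$ are bounded away from zero. Each of the perturbed norms $\|Q\cdot\|_\infty$ and $\|P\cdot\|_\infty$ is therefore locally the maximum of two linear forms. Define the perturbed locked input as the one that makes the two forms equal at the locked successor, using $P$ at the last step and $Q$ otherwise.

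This input is affine in $x$, is within $o(1)$ of (8), and has the same sign. The resulting one-step maps are affine, with linear parts within $o(1)$ of $\mathrm{diag}(\rho,-\rho,0,0)$. They are thus uniform contractions. By the margins in Lemma 2a), they still map $\Omega_k^{s,\sigma}$ into $\Omega_{k-1}^{s,-\sigma}$ for $k\ge2$. All four vertex successors stay in a fixed compact subset of the interior of $K$.

Before its last step, each perturbed locked play approaches an orbit of period two at a uniform geometric rate. The mean cost of this orbit is the same for all four pairs $(s,\sigma)$. Indeed, reversing $\sigma$ shifts the orbit by one step, and reversing both signs negates it. The transient terms form a uniformly summable series and depend continuously on the data, as do the end terms. Hence the perturbed locked cost is
$$\tilde f_k=f_k+k\Delta+o(1), \tag{16}$$
with one constant $\Delta$ for all four regions. Its convex envelope is therefore $U_k+k\Delta+o(1)$.

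The convex functions $U_k-C_k$ are uniformly bounded on $K$. They are thus uniformly Lipschitz on compact subsets of its interior. The slopes of $f_k$ are also uniformly bounded. It follows that Lemma 2b) holds for the perturbed data with margin $2-o(1)$.

For Lemma 1, let $m_te_t$ be half the difference of the two linear forms at time $t$. Then (11) becomes $\sum_t(m_t|e_t|+\pi_te_t)$. A change in one $e_t$ propagates through the contractions above, so $\pi_t=m_t/2+o(1)$. Thus $|\pi_t|<m_t$, and Lemma 1 remains true.

Step 1 now applies without change. The trajectory in Step 2 lies inside $\Omega_N^{1,\sigma}$ with a margin independent of $N$, and the closed-loop map there is a uniform contraction. The trajectory and its stage costs therefore change by $o(1)$. The same holds for $u\equiv0$, because $A$ is a contraction. ∎

The terminal weight in Theorem 1 is large, as (4) requires for a slow plant. The next result shows that the failure of convergence does not depend on this.

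**Corollary 1:** There is a stable unconstrained seventh-order plant with additive uncertainty $w\in[-1,1]^2$ and $P=Q$ such that $\inf_{N\ge1}J_N(x)>J^*(x)$ at some initial state $x$.

*Proof:* Take $\tau>145$. Put $L_1=48a$ and $L_2=16b+3a-y/2$, so that $|L_1|\le60$ and $|L_2|\le25$ on $K$. Add to (5) the states
$$c^+=w_1,\qquad p^+=60c-L_1,\qquad q^+=25d-L_2 .$$
Keep $R$, and use for both the state cost and the terminal cost the polyhedral norm
$$\|x\|+(\tau-1)\big(|60c+L_1|+|25d+L_2|+|p|+|q|\big).$$

Suppose that the disturbances are vertices and that $x(t)\in K$. For $t\ge1$, the first two terms in parentheses at time $t$ and the last two at time $t+1$ add up to $170$. Up to a constant independent of the inputs and disturbances, the $N$-step cost is then that of (5) with terminal cost
$$\|x\|+(\tau-1)\big(77.5+cL_1+dL_2\big).$$
By (7) and $|y-d|\ge(1-yd)/2$, this is at most $\tau\|x\|$, with equality on locked plays.

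The upper bound of Step 1 was obtained with the state kept in $K$, so it remains valid. In (11) only the last summand changes, and it becomes $|e_k|+e_k/2$. Hence (8) is again the unique MPC input.

Starting from $(x^\circ,0,0,0)$, Step 2 gives $J_N\ge\tau+170(\tau-1)$. The zero input has average cost at most $145+170(\tau-1)$, since the paired terms add up to at most $170$ for any disturbance in $W$. ∎

## IV. TAPERED MIN–MAX CONTROL

We return to the general problem of Section II. The proposed controller is the following.

**Algorithm 1:** At each sampling time, minimize over admissible feedback policies the worst-case value of
$$\sum_{t=0}^{N-1}\gamma_t\,\ell(x(t),u(t)),\qquad \gamma_t=\frac{(N-t)(N-t+1)}{N(N+1)}, \tag{17}$$
and apply any optimal first input.

The weights do not depend on the plant, and there is no terminal cost. The scenario tree and its constraints are unchanged. Problem (17) is thus a multistage min–max linear program of the form treated in [1].

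Let $\hat J_N$ be the closed-loop cost (3) of Algorithm 1. The next theorem shows that $\hat J_N$ approaches every performance level that a suitable storage function can certify. The controller does not need to know that function.

**Theorem 2:** For every $\kappa\ge1$ there is an integer $N_0(\kappa)$, independent of the plant, with the following property. Suppose that $\mu,H\ge0$ and $h:X\to\mathbb R$ satisfy
$$Th\le h+\mu,\qquad 0\le h(x)\le H+\kappa\|Qx\|_\infty . \tag{18}$$
Then, for all $x\in X$ and $N\ge N_0(\kappa)$,
$$\hat J_N(x)\le\mu+\frac{5(H+\kappa\mu)}N . \tag{19}$$

*Proof:* Put $T_\mu V=TV-\mu$, $\hat H=H+\kappa\mu$ and $\psi(x)=\|Qx\|_\infty-\mu$. Then $T_\mu h\le h\le\hat H+\kappa\psi$. Define
$$v_0=0,\qquad v_k=\omega_kT_\mu v_{k-1},\qquad \omega_k=\frac k{k+2}.$$
These functions are polyhedral and bounded below. Since $\gamma_t=\omega_{N-1}\cdots\omega_{N-t}$, Algorithm 1 applies a minimizer in $T_\mu v_{N-1}$. Monotonicity and $h\ge0$ give, by induction,
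$$v_k\le h,\qquad T_\mu v_k\le h. \tag{20}$$

Let $\varepsilon\ge0$. Using the input that is optimal for $v_k$, and then (20), we obtain
$$T_\mu\big((1+\varepsilon)v_k\big)\le(1+\varepsilon)T_\mu v_k-\varepsilon\psi\le\Big(1+\varepsilon-\frac\varepsilon\kappa\Big)T_\mu v_k+\frac\varepsilon\kappa\hat H. \tag{21}$$

We claim that for $k\ge2$
$$v_k\le(1+\varepsilon_k)v_{k-1}+\xi_k\hat H, \tag{22}$$
with positive numbers $\varepsilon_k,\xi_k$ that depend only on $k$ and $\kappa$. Since $v_1\ge\psi/3$ and $v_2\le h/2$, the claim holds for $k=2$ with $\varepsilon_2=3\kappa/2-1$ and $\xi_2=1/2$. Applying $\omega_{k+1}T_\mu$ to (22) and using (21) proves it for $k+1$, with
$$1+\varepsilon_{k+1}=\Big(1+\frac2{k(k+3)}\Big)\Big(1+\varepsilon_k-\frac{\varepsilon_k}\kappa\Big),\qquad \xi_{k+1}=\frac{k+1}{k+3}\Big(\xi_k+\frac{\varepsilon_k}\kappa\Big).$$

As $k\to\infty$, the first recursion reads
$$(k+1)^2\varepsilon_{k+1}=(1-1/\kappa+o(1))\,k^2\varepsilon_k+2+o(1),$$
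so $k^2\varepsilon_k\to2\kappa$. The second then shows that the increments of $(k+1)(k+2)\xi_k$ tend to $2$. Hence $k\xi_k\to2$.

Put $\theta_N=(1+\varepsilon_N)/\omega_N-1>0$, so that $N\theta_N\to2$. For every closed-loop transition, (22) gives
$$\ell-\mu+v_{N-1}(x^+)\le\frac{v_N(x)}{\omega_N}\le(1+\theta_N)v_{N-1}(x)+\frac{\xi_N}{\omega_N}\hat H .$$
By (20), $v_{N-1}(x)\le\hat H+\kappa(\ell-\mu)$. Therefore
$$(1-\kappa\theta_N)(\ell-\mu)\le v_{N-1}(x)-v_{N-1}(x^+)+\Big(\theta_N+\frac{\xi_N}{\omega_N}\Big)\hat H .$$
Sum this over time and use that $v_{N-1}$ is bounded below. Once $\kappa\theta_N<1$, it follows that $\hat J_N\le\mu+(4+o(1))\hat H/N$, where the term $o(1)$ depends only on $N$ and $\kappa$. ∎

It remains to give conditions on the plant under which the optimal cost is approached.

**Theorem 3:** Let the uncertainty be additive and $(A,B)$ stabilizable. Assume one of the following.

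a) There are no constraints.

b) $Z$ is compact and strictly feasible in the following sense. There are $t_0$ and $\epsilon>0$ such that, from every $x\in X$, some policy keeps $(x(t),u(t))$ at distance at least $\epsilon$ from the complement of $Z$, for all $t\ge t_0$ and all disturbances.

Then $J^*$ does not depend on the initial state. Moreover, there are constants $C$ and $N_1$, depending on the problem data, such that
$$J^*\le\hat J_N(x)\le J^*+C/N\qquad\text{for all }x\in X,\ N\ge N_1. \tag{23}$$

For the general uncertainty (1), compactness of $Z$ and the standing assumptions of Section II suffice for
$$\lim_{N\to\infty}\ \sup_{x\in X}\hat J_N(x)=\sup_{x\in X}J^*(x). \tag{24}$$

*Proof:* For $0<\zeta<1$, let $V^\zeta$ be the infinite-horizon min–max value with discount factor $\zeta$, and let $m_\zeta=\inf V^\zeta$. In all the cases considered, $V^\zeta$ is finite and convex and satisfies $V^\zeta=T(\zeta V^\zeta)$. For any nonnegative cost sequence,
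$$\sum_{t\ge0}\zeta^t\ell_t=(1-\zeta)\sum_{M\ge1}\zeta^{M-1}\sum_{t<M}\ell_t .$$
Comparison with (3) gives
$$\limsup_{\zeta\to1}\,(1-\zeta)V^\zeta(x)\le J^*(x). \tag{25}$$

We first show that in cases a) and b) there are $H_0\ge0$ and $\kappa_0\ge1$, independent of $\zeta$, with
$$V^\zeta(x)-m_\zeta\le H_0+\kappa_0\|Qx\|_\infty . \tag{26}$$
Choose $F$ such that the powers of $A+BF$ are $O(\varrho^t)$ with $\varrho<1$.

*Case a).* Given a policy from $x'$, use from $x$ the input $u'(t)+F(x(t)-x'(t))$. This shows that
$$V^\zeta(x)\le V^\zeta(x')+\kappa_0\|Q(x-x')\|_\infty$$
for a constant $\kappa_0\ge1$ independent of $\zeta$. Take $x'$ to be a minimizer of $V^\zeta$, which exists because $V^\zeta\ge\|Q\cdot\|_\infty$. The Bellman equation gives $\|Qx'\|_\infty\le(1-\zeta)m_\zeta$. The latter is at most the supremum of the stage cost under $u=Fx$ from the origin, which is finite. This proves (26).

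*Case b).* Let $(\bar x,\bar u)$ follow the strictly feasible policy from $x$. Let $(x',u')$ follow any policy from any other initial state, under the same disturbance. Put $\lambda_t=\vartheta^{\max\{t-t_0,0\}}$ with $\varrho<\vartheta<1$, and define
$$e(0)=0,\qquad e(t+1)=(A+BF)e(t)+(\lambda_t-\lambda_{t+1})\big(\bar x(t+1)-x'(t+1)\big).$$
Then
$$\lambda_t\Big[(\bar x,\bar u)+\frac{(e,Fe)}{\lambda_t}\Big]+(1-\lambda_t)(x',u')$$
is a causal state–input trajectory of the plant that starts at $x$.

We have $e(t)=0$ for $t\le t_0$. Since $X$ is bounded, the norm of $(e,Fe)/\lambda_t$ is at most a constant times $(1-\vartheta)/(\vartheta-\varrho)$. For $\vartheta$ close to one, the bracket therefore lies in $Z$, and the trajectory is admissible. By convexity, its stage cost is at most $\ell(x',u')+\lambda_t\max_Z\ell$. This proves (26) with $H_0=\max_Z\ell\cdot\sum_t\lambda_t$ and $\kappa_0=1$.

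*Proof of (23).* Take $\zeta$ so close to one that $\eta:=1-(1-\zeta)\kappa_0\ge1/2$. Set
$$h=\zeta(V^\zeta-m_\zeta)/\eta,\qquad \mu=(1-\zeta)(m_\zeta+H_0)/\eta .$$
The Bellman equation and (26) give
$$\eta\,Th(x)\le V^\zeta(x)-(1-\zeta)\kappa_0\|Qx\|_\infty-\zeta m_\zeta\le\eta\,(h(x)+\mu).$$
Thus (18) holds with $H=2H_0$ and $\kappa=2\kappa_0$.

Apply Theorem 2 and let $\zeta\to1$. Put $j=\inf_xJ^*(x)$, which is finite. By (25),
$$J^*(x)\le\hat J_N(x)\le j+10(H_0+\kappa_0j)/N\qquad\text{for }N\ge N_0(2\kappa_0).$$
Hence $J^*\equiv j$, and (23) follows.

*Proof of (24).* If $Z$ is compact, the bounded function $h=V^\zeta-m_\zeta$ satisfies (18) with $\kappa=1$, $H=\sup h$ and $\mu=(1-\zeta)\sup V^\zeta$. Theorem 2 gives
$$\limsup_{N\to\infty}\ \sup_x\hat J_N(x)\le(1-\zeta)\sup V^\zeta .$$
By convexity, the supremum on the right is attained at one of the finitely many vertices of $X$. Letting $\zeta\to1$ and using (25) bounds the left side by $\sup_xJ^*(x)$. The reverse inequality follows from $\hat J_N\ge J^*$. ∎

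## V. EXAMPLES

Consider first the plant (5), (6). The zero input shows that $V_N(x^\circ)\le145(N+\tau)$. For $N\ge\tau$, the standard controller thus predicts a worst-case cost of at most $290$ per step, while it incurs at least $\tau$ per step. Solving the min–max problem more accurately cannot help, since Theorem 1 concerns its exact and unique first input. On the same plant, Theorem 3a) gives $\hat J_N\le145+O(1/N)$ for fixed $\tau$.

The second example shows that the order of the bound (19) cannot be improved uniformly over plants. This holds for any weights with $\gamma_0=1$ and $0\le\gamma_t\le1$. Given $N$, let $\delta=1/(4N)$ and $\rho=1-\delta$, and consider
$$x^+=\rho x+u+\delta w,\qquad |w|\le1,\quad |u|\le\delta,\quad |x|\le2,\qquad \ell=|x|+N|u|.$$

The state constraint is preserved by every input with $|u|\le\delta$. Replacing the first input by zero saves $N|u(0)|$ and adds at most $(N-1)|u(0)|$ to the predicted cost. The controller therefore applies $u\equiv0$, and its worst-case average cost is $1$.

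Now take $h(x)=\max\{|x|/\delta-1,0\}$ and $u=-\delta\,\mathrm{sat}(\rho x/\delta)$. If $\rho|x|\ge\delta$, then $\ell+h(x^+)\le h(x)+1/4$. Otherwise $h(x^+)=0$ and $\ell\le\delta/\rho+1/4\le7/12$. Hence (18) holds with $\mu=7/12$, $H=8N-1$ and $\kappa=1$. The closed-loop cost exceeds $\mu$ by
$$\frac5{12}\ge\frac{H+\kappa\mu}{20N}.$$

## VI. CONCLUSION

A long horizon does not by itself make feedback min–max MPC nearly optimal. Even for a stable linear plant with a standard terminal cost, the exact controller can be worse than no control by an arbitrary factor at all horizons. Under the assumptions of Theorem 3, tapering the stage weights restores convergence at the same problem size. The counterexamples use the polyhedral costs of [1]. Whether the standard controller can fail in the same way with quadratic costs is not decided here.

## REFERENCES

[1] D. Muñoz de la Peña, T. Alamo, A. Bemporad, and E. F. Camacho, "A decomposition algorithm for feedback min–max model predictive control," *IEEE Trans. Autom. Control*, vol. 51, no. 10, pp. 1688–1692, 2006.

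[2] H. S. Witsenhausen, "A minimax control problem for sampled linear systems," *IEEE Trans. Autom. Control*, vol. 13, no. 1, 1968.

[3] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, no. 8, 1998.

[4] A. Bemporad, F. Borrelli, and M. Morari, "Min-max control of constrained uncertain discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 48, no. 9, 2003.

[5] E. C. Kerrigan and J. M. Maciejowski, "Feedback min-max model predictive control using a single linear program: Robust stability and the explicit solution," *Int. J. Robust Nonlinear Control*, vol. 14, no. 4, 2004.

[6] S. Zhang and X. A. Sun, "On distributionally robust multistage convex optimization: New algorithms and complexity analysis," arXiv:2010.06759, 2020.

[7] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, no. 9, 2008.

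[8] M. Lazar, D. Muñoz de la Peña, W. P. M. H. Heemels, and T. Alamo, "On input-to-state stability of min–max nonlinear model predictive control," *Syst. Control Lett.*, vol. 57, no. 1, 2008.

[9] F. A. Bayer, M. A. Müller, and F. Allgöwer, "Min-max economic model predictive control approaches with guaranteed performance," in *Proc. IEEE Conf. Decision and Control*, 2016.

[10] L. Schwenkel, J. Köhler, M. A. Müller, and F. Allgöwer, "Robust economic model predictive control without terminal conditions," arXiv:1911.12235, 2019.

[11] H. S. Chang and S. I. Marcus, "Two-person zero-sum Markov games: Receding horizon approach," *IEEE Trans. Autom. Control*, vol. 48, no. 11, 2003.

[12] E. Della Vecchia, S. Di Marco, and A. Jean-Marie, "Illustrated review of convergence conditions of the value iteration algorithm and the rolling horizon procedure for average-cost MDPs," *Ann. Oper. Res.*, vol. 199, 2012.

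[13] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[14] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," *Automatica*, vol. 159, 2024.

[15] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[16] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, no. 2, 2017.

[17] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," in *Proc. Int. Conf. Learning Representations*, 2025.
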